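# How Much Does Exploration Repair? Permanent Necrosis and a Tight Value Bound in Tabular Option-Critic

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu and Jing (2026) find that option-critic's intra-option policies lock onto wrong actions, which they call policy necrosis. They repair it by executing a uniformly random action with probability $\varepsilon$ while leaving the learning rule unchanged. We determine how far this repair goes in tabular, undiscounted, finite-horizon MDPs with $A\ge3$ actions and non-negative rewards.

First, with an exact critic and per-step termination, the values of the sampled algorithm converge almost surely at every constant step size. One inequality identifies the actions that can survive, apart from its equality case, and these include suboptimal actions. Second, in that setting with $\varepsilon\le1/2$ and horizon $H$, the limiting fraction of the optimal value, in the worst case over MDPs and starting checkpoints, is exactly
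$$\frac{2-\varepsilon}{A-(A-1)\varepsilon}\Big(\frac2A\Big)^{H-1},$$
whatever the number of options. Even from zero initialisation it can be below $(2/A)^{H-1}$ with high probability. Third, permanent necrosis also occurs with temporal-difference critics, under any termination rule. On a deterministic corridor, the repaired agent drives every option to the same wrong action with high probability. With an exact critic and per-step termination, a change of baseline removes the failure.

## 1 Introduction

Option-critic learns intra-option policies and termination functions from the return (Bacon et al., 2017). Liu and Jing (2026) trace its improvement with the number of options $K$ to a defect of the lower level. A nearly deterministic softmax commits to an action and stops sampling the others. They describe two remedies. More options make it unlikely that all of them are wrong in one state. Uniform exploration restores the missing samples, and in FourRooms it lets a single option solve the task.

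The second remedy looks as though it should work in general, since every action is now tried forever and the critic can learn which is best. But the exploratory actions also enter the actor's update, and each bad experiment strengthens the incumbent action. This can outweigh the evidence for a better one. We work out the consequences in tabular finite-horizon MDPs with $A\ge3$ actions and non-negative rewards.

**Exploration corrects large mistakes and can preserve smaller ones.** With an exact critic and per-step termination, each option almost surely settles, in each state, on actions $c$ satisfying
$$\max_aQ_a-Q_c\le A(1-\varepsilon)(Q_c-\bar Q),$$
where $\bar Q$ is the mean action value. Every assignment of actions that satisfies this strictly is attracting (Theorem 1). The condition does not become more demanding as $\varepsilon\to0$.

**The resulting guarantee is exponentially small, and more options do not improve it.** In the same setting, with $\varepsilon\le1/2$, we find the worst-case value exactly (Theorem 2). For four actions and $\varepsilon=0.1$ it is $\frac{19}{37}\,2^{-(H-1)}$ of the optimum. For every $K$ and step size, there is an MDP on which a run from zero initialisation ends below $2^{-(H-1)}$ of the optimum with high probability.

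**The repair can be the reason that necrosis lasts.** We analyse Liu and Jing's matched fork with learned critics on a corridor whose length grows with $K$ (Theorem 3). With high probability, every option in the exploring branch converges to a wrong action. Under per-step termination this happens although the critic converges to the true values, and the same event has probability zero in the branch that never explores.

The inequality above is a form of one found by Arnal et al. (2025) for expected updates in a bandit with a fixed sampling policy. Our contributions are the convergence of the sampled process, the tight value bound, and the constructions from zero initialisation. Section 7 gives the comparison.

## 2 Setup

**Environments.** An MDP has finitely many states in $H$ layers, all reachable from the start state $s_1$. Each state has $A\ge3$ actions. An action pays $r(s,a)\ge0$ and then moves to the next layer or ends the episode. Returns are undiscounted, and $V^\star$ is the optimal value at $s_1$.

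**The repaired agent.** Each of $K$ options has logits $x_o(s,\cdot)$ and a softmax policy $\pi_o(\cdot|s)$. A router, $\varepsilon_{\rm up}$-greedy on the option values with $\varepsilon_{\rm up}>0$, picks an option at the start of each episode and after each termination. Actions are drawn from
$$\mu_o=(1-\varepsilon)\pi_o+\varepsilon u,$$
where $u$ is uniform and $\varepsilon\in(0,1)$. After action $a$, the executing option is updated by
$$x\leftarrow x+\eta\,(Q_a-b)(e_a-\pi).\tag{1}$$
Here $Q_a$ is the critic's action value, $b$ is the baseline, and $\eta>0$ is constant. This is Equation (1) of Liu and Jing, with $\eta$ their learning rate divided by their temperature and $b=Q_\Omega(s,o)$. They use $\eta=250$, $A=4$ and $\varepsilon=0.1$. The *lead* of action $c$ over action $a$ is $x(c)-x(a)$.

**Exact critic.** In this setting options terminate at every step, written $\beta\equiv1$. In episode $n$ the critic holds the true values of the current behaviour:
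$$Q_n(s,a)=r(s,a)+\sum_{s'}P(s'|s,a)V_n(s'),\qquad V_n(s)=\sum_o\pi_{\Omega,n}(o|s)\,\langle\mu_{n,o}(\cdot|s),Q_n(s,\cdot)\rangle,$$
where $\pi_{\Omega,n}$ is the router. We consider the baselines
$$b=\bar Q+\rho\,(\langle\pi,Q\rangle-\bar Q),\qquad\bar Q=\langle u,Q\rangle,\qquad\rho\in[0,1].$$
The repaired agent has $\rho=1-\varepsilon$, which makes $b=\langle\mu,Q\rangle$ the value of the option as executed. The choice $\rho=1$ averages under $\pi$ instead, as in Equation (1) of Bacon et al.

**Learned critic.** In this setting the termination rule is arbitrary, and tables $Q_U$ and $Q_\Omega$ start at zero. After a transition, $Q_U(s,o,a)$ and $Q_\Omega(s,o)$ both move a fraction $\lambda\in(0,1)$ of the way to the intra-option target
$$r+(1-\beta_o(s'))Q_\Omega(s',o)+\beta_o(s')\max_{o'}Q_\Omega(s',o').$$
The target is $r$ if the episode ends. Update (1) uses $Q_a=Q_U(s,o,a)$ and $b=Q_\Omega(s,o)$, read before the tables move. Reading them afterwards multiplies their difference by $1-\lambda$, so it only changes $\eta$.

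**Evaluation.** Following Liu and Jing, we evaluate frozen checkpoints. Let $J_n$ be the expected return of checkpoint $n$ with lower-level exploration switched off and the router retained. Two constants recur:
$$m=1-\varepsilon+\frac\varepsilon A,\qquad q=\frac{2-\varepsilon}{Am}\in\Big(\frac2A,1\Big).$$

## 3 Which commitments survive exploration

Take $Q=(1,\,0.6,\,0,\,0)$ and $\varepsilon=0.1$, with the policy committed to the second action, so that $b=0.58$. Executing the committed action changes nothing, because its score is zero. Trying the best action cuts the incumbent's lead over it by $0.84\eta$. Trying either worthless action raises that same lead by $0.58\eta$. The three experiments are equally frequent, so the lead grows.

In general, write $v=\langle\pi,Q\rangle$. The mean of the update (1) is $\eta d$, where
$$d_a=(1-\varepsilon)\,\pi_a(Q_a-v)+\frac\varepsilon A(Q_a-\bar Q)+\varepsilon\rho\,(v-\bar Q)\Big(\pi_a-\frac1A\Big).\tag{2}$$
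The first term is the policy gradient. The second is the repair, which does not vanish when the policy saturates. The third is a multiple of $\nabla_x\mathrm{KL}(u\|\pi)$, and it pushes any better-than-random policy further from uniform.

Call an action $c$ *stable* for $Q$ if
$$\max_aQ_a-Q_c\le A\rho\,(Q_c-\bar Q).$$
Call it *strictly stable* if $Q_a-Q_c<A\rho(Q_c-\bar Q)$ for every $a\ne c$.

**Theorem 1 (Limits of the repaired agent).** *Use the exact critic with $\beta\equiv1$, and fix any $K$, $\eta$ and $\rho\in[0,1]$.*

*(a) From any initial logits, almost surely $Q_n$ converges to a limit $Q_\infty$. For each state $s$ and option $o$ there is an action $c$, stable for $Q_\infty(s,\cdot)$, such that the mass of $\pi_{n,o}(\cdot|s)$ on $\{a:Q_\infty(s,a)=Q_\infty(s,c)\}$ tends to one.*

*(b) Choose an action $c(s,o)$ for every state and option, and let $Q^c$ be the exact critic of these deterministic policies. Suppose each $c(s,o)$ is strictly stable for $Q^c(s,\cdot)$. Then there are $C,C'>0$ such that, if every chosen action initially leads all others by at least $G$, all policies converge to the chosen actions with probability at least $1-Ce^{-C'G}$.*

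A commitment to an action that is below average in the limit is therefore always undone. But with $\rho=1-\varepsilon$, an action can survive once it captures more than a fraction $1/(1+A(1-\varepsilon))$ of the best action's advantage over the mean.

## 4 The repair guarantees an exponentially small share of the optimum

With non-negative values, the worst case at one state is $Q=(1,q,0,\dots,0)$. An agent committed to the second action then earns $mq+\varepsilon/A=2/A$ during training, in which $\varepsilon$ has cancelled. This loss can be repeated in every layer.

**Theorem 2 (Exact worst-case value).** *Use the exact critic with $\beta\equiv1$, $\rho=1-\varepsilon$ and $\varepsilon\le1/2$. Fix any $H\ge2$, $K$, $\eta$, $\varepsilon_{\rm up}$ and $\delta>0$.*

*(a) On every MDP and from any initial logits, almost surely*
$$\liminf_nJ_n\ \ge\ q\,(2/A)^{H-1}\,V^\star.$$

*(b) There are a deterministic MDP with $H$ states and $V^\star=1$, and initial logits, such that with probability at least $1-\delta$,*
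$$\lim_nJ_n\le(1+\delta)\,q\,(2/A)^{H-1}.$$

*(c) There is an MDP on which, from zero logits and with probability at least $1-\delta$, every option converges to a suboptimal action in every state outside the last layer, and*
$$\lim_nJ_n<(2/A)^{H-1}V^\star.$$

For comparison, the uniformly random policy always earns at least $A^{-H}V^\star$.

Part (b) describes a repair applied to an already necrotic checkpoint. In part (c) the agent produces the necrosis itself. The best action leads to many states that are still untrained, so at first it is worth slightly less than a decoy. Every option commits to the decoy during this period, and the commitment outlasts the reversal of the values. The failures share a cause, so redundant coverage does not help.

## 5 Exploration can make necrosis permanent

The *corridor* of length $L$ has one decision, at $s_1$. The *decoy* pays $p$ and ends the episode. *Advance* pays nothing and enters a line of $L$ states, in which every action moves forward and leaving the last state pays $1$. The other $A-2$ actions at $s_1$ are *junk*: they pay nothing and end the episode. Advance is worth exactly $1$ under every continuation policy.

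In a *matched fork*, the agent starts from zero logits and trains for $N_0\ge0$ episodes without lower-level exploration. The control branch continues in that way, and the rescue branch switches on exploration at rate $\varepsilon$.

**Theorem 3 (Permanent necrosis with a learned critic).** *Use the learned critic, and fix $A,\varepsilon,\eta,\lambda,\varepsilon_{\rm up}$ and $p\in(q,1)$. There is a constant $C$ such that the following hold for all $K$, $N_0$, $\delta\in(0,\frac12]$ and $L\ge N_0+CK\ln(K/\delta)$.*

*(a) Under any termination rule, with probability at least $1-\delta$ the rescue branch has $\pi_o(\mathrm{decoy}|s_1)\to1$ for every option $o$.*

*(b) Under $\beta\equiv1$, the rescue branch's estimates $Q_U(s_1,o,\cdot)$ converge almost surely to the true action values, for every $o$.*

*(c) Under $\beta\equiv1$, almost surely no option in the control branch has $\pi_o(\mathrm{decoy}|s_1)\to1$.*

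With Liu and Jing's step sizes and exploration rates, the theorem applies to every $p>19/37$. The rescued agent keeps trying the better action and learns its value correctly, yet its policy converges to an action that may pay little more than half as much.

## 6 A different baseline completes the repair

The harmful term in (2) is proportional to $\rho$. Let $V^\varepsilon$ and $Q^\varepsilon$ be the best values attainable under the forced exploration, defined by $Q^\varepsilon=r+PV^\varepsilon$ and $V^\varepsilon=(1-\varepsilon)\max_aQ^\varepsilon+\varepsilon\bar Q^\varepsilon$.

**Corollary 4 (The unweighted baseline).** *Use the exact critic with $\beta\equiv1$. If $\rho=0$, then on every MDP, from any initial logits and for any $K$ and $\eta$, almost surely $Q_n\to Q^\varepsilon$ and every option concentrates on the maximisers of $Q^\varepsilon$. No $\rho\in(0,1]$ has this property.*

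The change is to subtract the unweighted mean of the action values, and it needs no importance weights. On the MDPs of Theorem 2(b) and (c) it gives $J_n\to V^\star$. The loss in that theorem is therefore not the familiar caution of an agent that plans around its own exploration.

## 7 Related work

**Necrosis in option-critic.** Necrosis, the matched fork and the frozen evaluation come from Liu and Jing (2026). Their evidence for the repair is experimental, and their theorems concern termination.

**Policy gradient without importance weights.** The closest work is Arnal et al. (2025). They study the expected REINFORCE update in a bandit with a fixed sampling policy and a fixed baseline. When the baseline exceeds the sampling policy's value, they identify a set of actions that the limit can charge, depending on the initial condition. For uniform sampling, their condition is our strict stability, and $b=\bar Q$ is their critical baseline. That inequality, and the observation that a high baseline causes premature convergence off-policy, are theirs. Here the updates are sampled, the sampling policy and baseline follow the learner, and the action values change as later states learn.

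**On-policy softmax learning.** Mei et al. (2020) show that softmax policy gradient is slow to leave suboptimal corners. On-policy REINFORCE nevertheless converges to the optimum at any constant step size, in bandits (Mei et al., 2024) and finite-horizon MDPs (Robertson et al., 2025). Our proof of Theorem 3(c) adapts the comparison of logit drift with sampling counts used in that line of work.

**Corrected exploration.** Chung et al. (2021) show that a baseline can change the limit of sampled natural policy gradient. They also show that sufficient exploration with importance weights restores convergence in bandits. The repair studied here omits those weights.

## 8 Discussion

Necrosis has two mechanisms. In the one Liu and Jing identify, the alternatives are not sampled. In the one analysed here, they are sampled, and the penalties on the bad ones protect the incumbent from the good one. Uniform exploration removes the first mechanism and introduces the second. With an exact critic, neither the option count nor the step size changes the worst case, and the choice of baseline does.

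**Limitations.** The results are asymptotic and concern tabular, layered, undiscounted MDPs. They do not contradict the FourRooms experiments, and we do not claim that they explain the necrosis that remains there. Theorems 1 and 2 and Corollary 4 need an exact critic and $\beta\equiv1$. The MDP of Theorem 2(c) has small rewards and exponentially many states in $H$, and it depends on the algorithm's parameters, including $K$. Liu and Jing do not print their critic update, so the learned critic of Section 2 is our reading of it.

**Future work.** It remains open whether Theorem 2(a) and Corollary 4 have analogues for constant-step learned critics, and whether polynomially many states suffice in Theorem 2(c).

## Appendix A Proofs

### A.1 Drift identities and an escape bound

Averaging (1) over an action drawn from $\mu$ gives
$$d_a=\mu_a(Q_a-b)-\pi_a(\langle\mu,Q\rangle-b).\tag{3}$$
Substituting for $\mu$ and $b$ gives (2). At $\pi=e_c$, for $a\ne c$,
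$$d_c-d_a=\frac\varepsilon A\big[Q_c-Q_a+A\rho(Q_c-\bar Q)\big].\tag{4}$$

Suppose $\rho=1-\varepsilon$ and $Q=(X,p,0,\dots,0)$ with $X\in[0,1]$, and let $c$ be the second action. The bracket in (4) is at least $p-X+(1-\varepsilon)((A-1)p-X)=Amp-(2-\varepsilon)X$. Hence at $\pi=e_c$,
$$d_c-d_a\ge\varepsilon m(p-q).\tag{5}$$

The next bound is standard.

**Lemma 5 (Escape bound).** *Let $Z_t$ be adapted to $(\mathcal F_t)$ with $|Z_{t+1}-Z_t|\le R$. Let $T$ be a stopping time, and suppose $\mathbb E[Z_{t+1}-Z_t|\mathcal F_t]\ge g>0$ on $\{t<T\}$. Then for $y>0$,*
$$\Pr\big(Z_t\le Z_0-y+gt/2\text{ for some }t\le T\big)\le e^{-gy/R^2}.$$

*Proof.* By Hoeffding's lemma, $\exp(-gR^{-2}(Z_t-Z_0-gt/2))$ stopped at $T$ is a supermartingale. Apply Ville's inequality. ∎

### A.2 One state and one option

With the exact critic, each pair $(s,o)$ is executed in every episode with conditional probability bounded away from zero, and hence infinitely often. Fix a pair and index its executions by $t$. Let $\mathcal F_t$ be the history just before the $t$-th action is drawn. The critic $Q_t$ is bounded and $\mathcal F_t$-measurable.

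**Lemma 6.** *Suppose $Q_t$ converges almost surely to a limit $Q$ that takes finitely many values. Then almost surely there is an action $c$, stable for $Q$, with $\pi_t\{a:Q_a=Q_c\}\to1$.*

*Proof.* If $Q$ is a constant vector there is nothing to prove, so suppose it is not. Call $a$ *recurrent* if $\liminf_t(\max x_t-x_t(a))<\infty$. Some action is recurrent. Let $c$ be a recurrent action of largest value, and put
$$\mathcal B=\{a:Q_a>Q_c\},\qquad\mathcal W=\{a:Q_a<Q_c\}.$$
For $a\in\mathcal B$ we have $\max x_t-x_t(a)\to\infty$, so $\pi_t(\mathcal B)\to0$.

*Step 1: $c$ is stable and $Q_c>\bar Q$.* This is clear if $\mathcal B$ is empty. Otherwise let $*$ be a best action. For rational $\theta\in(0,1]$, let $\nu_t$ be the softmax of $\theta x_t$, and put
$$\Phi_t=\frac1\theta\ln\sum_ae^{\theta x_t(a)}-x_t(*)\ \ge0.$$
As a function of $x$, this has gradient $\nu-e_*$ and Hessian at most $\theta I$. Its conditional drift is therefore at most $\eta(\langle\nu,d\rangle-d_*)+C\theta$, with $C$ independent of $t$ and $\theta$. By (2),
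$$\begin{aligned}\langle\nu,d\rangle-d_*={}&(1-\varepsilon)\Big[\sum_a\nu_a\pi_a(Q_{t,a}-v)-\pi_*(Q_{t,*}-v)\Big]\\&+\frac\varepsilon A\big(\langle\nu,Q_t\rangle-Q_{t,*}\big)+\varepsilon\rho\,(v-\bar Q_t)\big(\langle\nu,\pi\rangle-\pi_*\big).\end{aligned}$$

Since $\sum_a\pi_a(Q_{t,a}-v)=0$, we may replace $\nu_a$ by $\nu_a-\max\nu$ in the first sum. With $z=\max x-x(a)$, we have $(\max\nu-\nu_a)\pi_a\le\theta ze^{-z}\le\theta$. That sum is thus $O(\theta)$.

Both $\pi_t(\mathcal B)$ and $\nu_t(\mathcal B)$ tend to zero. So $\pi_*\to0$, and both $v$ and $\langle\nu,Q_t\rangle$ have limit superior at most $Q_c$. Also $\langle\nu,\pi\rangle\in[0,1]$. The limit superior of the drift is therefore at most
$$\frac{\eta\varepsilon}A\big[Q_c-Q_*+A\rho\,(Q_c-\bar Q)_+\big]+O(\theta).$$
The martingale part of $\Phi_t$ has bounded increments, so it is almost surely $o(t)$. Since $\Phi_t\ge0$, the last display cannot be negative. Letting $\theta\to0$ gives
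$$0<Q_*-Q_c\le A\rho(Q_c-\bar Q)_+,$$
which proves both claims.

*Step 2: $\pi_t(\mathcal W)\to0$.* Fix a possible limit $Q$, an action $c$ with $Q_c>\bar Q$, and a positive integer $D$. There are countably many such triples. Let $\Delta=\min_{a\in\mathcal W}(Q_c-Q_a)$. Call time $t$ *calm* if $\|Q_t-Q\|_\infty\le\zeta$ and $\pi_t(\mathcal B)\le\zeta$, where $\zeta$ is chosen below.

If $Q_t=Q$ and $\pi(\mathcal B\cup\mathcal W)=0$, then (2) gives $d_c-d_a\ge\varepsilon\Delta/A$ for $a\in\mathcal W$. By uniform continuity there are $\zeta_0$ and $G_0$ such that, for $\zeta\le\zeta_0$, half this bound holds at every calm time at which $c$ leads all of $\mathcal W$ by at least $G_0$. Lemma 5 then gives $G>G_0$, independent of $\zeta$, with the following property. Once these leads are all at least $G$, with conditional probability at least $1/2$ either a non-calm time occurs or they all tend to infinity.

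Now suppose $x_t(c)\ge\max x_t-D$ and some lead over $\mathcal W$ is below $G$. Then $\pi_t(\mathcal W)\ge\omega:=e^{-D-G}/A$. The baseline is a convex combination of $\bar Q_t$ and $v$. So if $Q_t=Q$ and $\pi(\mathcal B)=0$, the advantage of $c$ is at least
$$2\gamma:=\min(Q_c-\bar Q,\ \omega\Delta)>0.$$
Choose $\zeta\le\zeta_0$ so that it is at least $\gamma$ whenever such a time is calm. Drawing $c$ then raises its lead over each other action $a$ by at least $\eta\gamma(1-\pi_c+\pi_a)\ge\eta\gamma\omega$. After at most $k=\lceil(D+G)/(\eta\gamma\omega)\rceil$ consecutive draws of $c$, either a non-calm time has occurred or all leads over $\mathcal W$ are at least $G$.

Let $E_n$ be the event that some $t\ge n$ is not calm or that $\pi_t(\mathcal W)\to0$. We have shown that
$$\Pr(E_n|\mathcal F_t)\ge\tfrac12(\varepsilon/A)^k$$
whenever $t\ge n$ and $x_t(c)\ge\max x_t-D$. By Lévy's zero–one law, $E_n$ holds almost surely on the event that this happens infinitely often.

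For the realised $Q$ and $c$, it does happen infinitely often for some $D$, and only finitely many times are not calm. Taking $n$ beyond them gives $\pi_t(\mathcal W)\to0$. ∎

### A.3 Proofs of Theorem 1 and Corollary 4

The value $V_n(s)$ is $1-\varepsilon_{\rm up}$ times the largest option value plus $\varepsilon_{\rm up}$ times the mean option value. The exact critic is therefore a continuous function of the policies.

*Theorem 1(a).* Induct backwards over layers. Suppose the values of the next layer converge to limits in a finite set, which is vacuous at the last layer. Then so does $Q_n(s,\cdot)$, and Lemma 6 gives a stable action $c_o$ for each option. The value of that option tends to $(1-\varepsilon)Q_\infty(s,c_o)+\varepsilon\bar Q_\infty(s)$. Hence $V_n(s)$ converges to one of finitely many limits.

*Theorem 1(b).* By (4), strict stability and continuity, there are $G_0,g>0$ such that every lead of a chosen action has drift at least $g$ per episode while all those leads are at least $G_0$. Apply Lemma 5 to each lead with $y=G-G_0$, stopping when any of them falls below $G_0$. By a union bound, except with probability $Ce^{-C'G}$ the stop never occurs and every lead tends to infinity. ∎

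*Corollary 4.* For $\rho=0$, the stable actions are the maximisers. The limits in Theorem 1(a) then satisfy the recursion that defines $Q^\varepsilon$. For $\rho>0$, take one state with rewards $(1,p,0,\dots,0)$. Since $A\ge3$, some $p<1$ satisfies $1-p<\rho((A-1)p-1)$. The second action is then strictly stable, and Theorem 1(b) applies. ∎

### A.4 Proof of Theorem 2

Put $\kappa(p)=mp+\varepsilon/A$, so that $\kappa(q)=2/A$.

**The guarantee.** Let $Q\ge0$ have maximum $Q_*$, and let $c$ be stable. We claim that
$$Q_c\ge\bar Q,\qquad Q_c\ge qQ_*,\qquad(1-\varepsilon)Q_c+\varepsilon\bar Q\ge\tfrac2AQ_*.\tag{6}$$
The first follows directly from stability. If $c$ is a maximiser, the others follow from $q<1$ and $m\ge2/A$, which holds for $\varepsilon\le1/2$. Otherwise $A\bar Q\ge Q_*+Q_c$, so stability gives
$$Q_*-Q_c\le(1-\varepsilon)\big((A-1)Q_c-Q_*\big).$$
This rearranges to $Q_c\ge qQ_*$. The left side of the third claim is then at least $mQ_c+\varepsilon Q_*/A\ge\kappa(q)Q_*$.

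By Theorem 1(a), (6), non-negativity of the rewards and backward induction, every state $s$ in layer $h$ satisfies
$$V_\infty(s)\ge(2/A)^{H-h+1}V^\star(s).$$
In particular, $\max_aQ_\infty(s_1,a)\ge(2/A)^{H-1}V^\star$.

Let $J_n(s)$ be the frozen value from $s$. If $J_n\ge V_\infty-o(1)$ on the next layer, then
$$J_n(s)\ge\sum_o\pi_{\Omega,n}(o|s)\,Q_\infty(s,c_o)-o(1)\ge V_\infty(s)-o(1),$$
where the last step uses $Q_c\ge\bar Q$. Both inequalities therefore hold in every layer. The first of them at $s_1$, together with $Q_c\ge qQ_*$, proves (a).

**A chain that attains it.** Fix $p\in(q,1)$, and put $v_{H+1}=1$ and $v_h=\kappa(p)v_{h+1}$. At state $s_h$ the actions are as follows.

- *Advance* pays nothing and moves to $s_{h+1}$, except that at $s_H$ it pays $1$ and ends the episode.
- The *decoy* pays $pv_{h+1}$ and ends the episode.
- The other actions pay nothing and end the episode.

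Thus $V^\star=1$. If every option chooses the decoy everywhere, backward induction gives $Q^c(s_h,\cdot)=v_{h+1}(1,p,0,\dots,0)$. By (4) and (5), the decoy is strictly stable. With large enough initial leads, Theorem 1(b) gives $J_n\to p\,\kappa(p)^{H-1}$ with probability at least $1-\delta$. Taking $p$ close to $q$ proves (b).

**A tree that works from zero initialisation.** We have $qm<2/A$, and $\kappa(p)<m+\varepsilon p/A<1$ for $p<1$. So we can fix $p\in(q,1)$ and $\kappa'$ with
$$\kappa(p)<\kappa'<m+\varepsilon p/A,\qquad pm\,(\kappa')^{H-2}<(2/A)^{H-1}.$$
Now put $v_H=m$ and $v_h=\kappa'v_{h+1}$. Let $M$ be a large integer and $\sigma=M^{-1/2}$.

The states form an $M$-ary tree with $H$ layers. In layer $h<H$, advance pays nothing and moves to a uniformly random child. The decoy pays $\sigma pv_{h+1}$ and ends the episode, and the other actions end it with no reward. In layer $H$, one action pays $\sigma$ and the others pay nothing. Thus $V^\star=\sigma$.

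*Unvisited states.* All policies at and below an unvisited state are uniform. Its value in layer $h$ is therefore $\sigma u_h$, where $u_H=1/A$ and $u_h=(pv_{h+1}+u_{h+1})/A$. We claim that
$$u_h\le qv_h.\tag{7}$$
This holds at $h=H$ because $qm=(2-\varepsilon)/A$. It passes from $h+1$ to $h$ because
$$q\kappa(p)=\frac{p+q}A+\frac{(1-\varepsilon)(p-q)}A\ge\frac{p+q}A.$$

*An invariant.* Put $y=\varepsilon(p-q)/(4A)$ and $g=\eta\,\varepsilon_{\rm up}v_2y/K$. By (5) and uniform continuity, choose $G_0$ so that $d_c-d_a\ge y$ for all $a\neq c$ whenever $Q=(X,p,0,\dots,0)$, $X\in[0,1]$, and the decoy $c$ leads every other action by at least $G_0$. Also require $e^{-G_0}\le\kappa'-\kappa(p)$. None of these constants depends on $M$.

The invariant states that at each state outside the last layer, after $t$ visits to that state, every option's decoy leads every other action by more than
$$-y+g\sigma t/2.$$
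It holds initially. Suppose it holds at the start of an episode. We show by backward induction that $V_n(s)\le\sigma v_h$ in layer $h$, and that each of these leads has drift at least $g\sigma$ at a visit to its state.

The value bound is clear in layer $H$. At a state in layer $h<H$, the bound for its children gives $Q_n(s,\cdot)=\sigma v_{h+1}(X,p,0,\dots,0)$ with $X\in[0,1]$. Measure values and $d$ in units of $\sigma v_{h+1}$. There are two cases.

*Early visits, $t\le(p-q)M/2$.* At most $t$ children have been visited, so (7) gives $X\le q+t/M\le(p+q)/2$. The decoy is the best action, and each option value is at most $(1-\varepsilon)p+\varepsilon(1+p)/A=\kappa(p)$. A lead above $-y$ implies $\mu_c-\mu_a\ge-y$. Since $b=\langle\mu,Q\rangle$ and $Q_c-b\in[0,1]$, equation (3) gives
$$d_c-d_a=(\mu_c-\mu_a)(Q_c-b)+\mu_a(Q_c-Q_a)\ge-y+\frac\varepsilon A\cdot\frac{p-q}2=y.$$

*Late visits, $t>(p-q)M/2$.* Every lead exceeds $-y+g(p-q)\sqrt M/4$, which is at least $G_0$ for large $M$. So $d_c-d_a\ge y$, and each option value is at most $\kappa(p)+e^{-G_0}\le\kappa'$.

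In both cases $V_n(s)\le\sigma v_h$. Each option is selected with probability at least $\varepsilon_{\rm up}/K$, and $v_{h+1}\ge v_2$. The drift per visit is therefore at least $g\sigma$, which completes the induction.

*The invariant persists.* Each lead changes by at most $2\eta\sigma$ per visit. Apply Lemma 5 to each lead, counting time in visits to its state and stopping at the end of the first episode in which the invariant fails anywhere. By a union bound, the probability that it ever fails is at most
$$KAM^H\exp\Big(-\frac{gy\sqrt M}{4\eta^2}\Big),$$
which is below $\delta$ for large $M$. If it never fails, all the leads tend to infinity, because every state is visited infinitely often. Then $J_n\to\sigma pv_2=pm(\kappa')^{H-2}V^\star$, which proves (c). ∎

Finally, we check the remark after Corollary 4. In both constructions $v_h\le(m+\varepsilon p/A)v_{h+1}$. Backward induction gives $V^\varepsilon\ge\sigma v_h$ in layer $h$, with $\sigma=1$ for the chain. Advance is therefore the unique maximiser of $Q^\varepsilon$ wherever there is a decoy, and $\rho=0$ gives $J_n\to V^\star$.

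### A.5 Proof of Theorem 3

All critic entries stay in $[0,1]$, and the junk entries at $s_1$ stay at zero. Fix an option $o$. Write $c$ for the decoy, $b=Q_\Omega(s_1,o)$, $X=Q_U(s_1,o,\mathrm{advance})$ and $Z_a=x(c)-x(a)$. The positive constants $c_1,c_2,\dots$ do not depend on $K$, $N_0$, $L$ or $\delta$.

**The first $L$ episodes.** Each traversal of the corridor moves non-zero estimates back by at most one state. So during the first $L$ episodes, under any termination rule, every target at $s_1$ other than the decoy's is zero. Hence $X=0$ and, by induction, $Q_U(s_1,o,c)\ge b\ge0$.

No lead $Z_a$ decreases in this period. Drawing $c$ has non-negative advantage, so it lowers none of them. Drawing $j\ne c$ changes $Z_a$ by
$$\eta b\,(\pi_c-\pi_a+\mathbf 1\{j=a\}),$$
which is non-negative as long as $Z_a\ge0$. Moreover, $b\ge\lambda p$ just after a draw of $c$. So if the option draws $c$ at $s_1$ and then $a$ at its next selection there, $Z_a$ rises by at least $\eta\lambda p$.

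Let $k=\lfloor\varepsilon_{\rm up}(L-N_0)/(4K)\rfloor$, and split the option's first $2k$ selections at $s_1$ after the fork into consecutive pairs. Each pair draws $(c,a)$ with conditional probability at least $(\varepsilon/A)^2$. Each episode selects the option with conditional probability at least $\varepsilon_{\rm up}/K$. Chernoff bounds show that, except with probability $KAe^{-c_1k}$, every option completes these selections by episode $L$ and then has all leads at least $c_2k$.

**All later episodes.** Count time in selections of $o$ at $s_1$, and define
$$Y_a=Z_a+\frac{\eta\varepsilon}\lambda(b-X).$$
We first compute its drift at $\pi=e_c$. Drawing $c$ leaves $Z_a$ unchanged, and drawing $j\ne c$ changes it by $\eta(b-Q_j)(1+\mathbf 1\{j=a\})$. So
$$\mathbb E[\Delta Z_a]\ge\frac{\eta\varepsilon}A(Ab-2X).$$

The difference $b-X$ changes by $\lambda(p-b)$ after the decoy and by $-\lambda b$ after junk. After advance it changes by $\lambda(X-b)$, because the common target cancels. Hence
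$$\mathbb E[\Delta(b-X)]=\lambda\Big(mp+\frac\varepsilon AX-b\Big).$$
Adding the two contributions eliminates $b$:
$$\mathbb E[\Delta Y_a]\ge\eta\varepsilon\Big(mp-\frac{2-\varepsilon}AX\Big)\ge\eta\varepsilon m(p-q)>0.$$

The drift is a continuous function of $\pi$ and the critic entries, which range over a compact set. So half this bound holds whenever all the option's leads are at least some constant $G_0$. The increments of $Y_a$ are bounded, and $|Y_a-Z_a|\le\eta\varepsilon/\lambda$.

Apply Lemma 5 to $Y_a$ with $y=c_2k/2$, stopping when any of the option's leads falls below $G_0$. If $k$ exceeds a suitable constant, then except with probability $KAe^{-c_3k}$ no option stops and all leads tend to infinity. For $C$ large, the two failure probabilities sum to at most $\delta$. This proves (a).

**The critic is correct.** Let $\beta\equiv1$, and suppose the corridor is traversed infinitely often. At its last state every target is $1$. If the targets at a corridor state tend to $1$, then so does $\max_oQ_\Omega$ there, because some option is executed there infinitely often. By backward induction, the target for advance tends to $1$.

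So in either branch, each entry $Q_U(s_1,o,a)$ that is updated infinitely often converges to the true value of $a$. In the rescue branch every such entry is updated infinitely often, which proves (b).

**The control branch.** Count time in selections of $o$ at $s_1$, and let $S_t(a)=\sum_{i<t}\pi_i(a)$. Since $\mu=\pi$, equation (3) shows that the increment of $x(a)$ has conditional mean $\eta\pi_a(Q_a-\langle\pi,Q\rangle)$. Its conditional second moment is at most $\eta^2\pi_a$.

Work on the event $\pi_t(c)\to1$, and take $a\ne c$. If $S_\infty(a)<\infty$, then $x_t(a)$ converges. If $S_\infty(a)=\infty$, the conditional Borel–Cantelli lemma shows that $a$ is drawn infinitely often, as is $c$. Their estimates then converge to the true values, and the martingale strong law gives
$$\frac{x_t(a)}{S_t(a)}\to\begin{cases}\eta(1-p),&a=\text{advance},\\-\eta p,&a\text{ junk}.\end{cases}$$

In either case $x_t(\mathrm{advance})$ is bounded below. A junk action with $S_\infty(a)=\infty$ has $x_t(a)\to-\infty$, so $\pi_t(a)/\pi_t(\mathrm{advance})\to0$. This forces $S_\infty(\mathrm{advance})=\infty$ and $S_t(a)=o(S_t(\mathrm{advance}))$. It follows that $\sum_{a\ne c}x_t(a)$ is bounded below.

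Update (1) preserves the sum of the logits, so $x_t(c)$ is bounded above. Its lead over advance is then bounded above, which contradicts $\pi_t(c)\to1$. That event therefore has probability zero, which proves (c). ∎
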